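\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tN}{\tilde N}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sd}{sd}

\title{Lifetime Troughs and Peaks of Memory\\ in the Retroactive Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the retroactive interference model of forgetting, each new item erases all stored items that it exceeds in each of $n$ independent, continuously distributed valences. The average number of memories is known to grow like $\log^n T/n!$, but an individual system can lose many of them in one step. We ask how far below and above the average a single history goes, and determine both extremes almost surely, as $T\to\infty$, for every fixed $n\ge2$. The lower limit of the ratio between the number of memories and its mean is exactly $1-n!/n^n$. We also find the exponent of the time spent below each level between this floor and $1$. Gains are much smaller than losses: the largest surplus up to time $T$ is asymptotic to $\frac{2\sqrt n}{n+1}\sqrt{2\log T}$ standard deviations. The deepest troughs can be produced by a single item, whereas the peaks follow the law of a branching random walk with decreasing variance.
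\end{abstract}

\section*{Introduction}

Forgetting is usually described by averages over many items and many subjects. A subject, however, has only one history, and a mechanism that performs well on average could still wipe out most of its content from time to time. This possibility is built into the model of Georgiou, Katkov and Tsodyks \cite{GKT}. There, each item carries $n$ random valences, and a new item erases every stored item that is weaker in all of them. The model gives a nearly power-law retention curve, and for $n=5$ it agrees with recognition experiments. The number $N(T)$ of items stored after $T$ steps has mean
\begin{equation}\label{eq:mean}
\mu(T)=\E N(T)\sim\frac{\log^nT}{n!}.
\end{equation}
Those authors note that a potent item causes a sudden drop in $N$. It is natural to ask how deep such drops get over a lifetime, how long they last, and how high the memory climbs between them.

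Much is known about $N(T)$ at one fixed time. Read from the present backwards, the stored items are the Pareto records of the stream, so $N(T)$ has the law of the number of maxima among $T$ uniform points in an $(n+1)$-dimensional cube. In particular
\begin{equation}\label{eq:var}
\Var N(T)\sim\gamma_n\log^nT,\qquad\gamma_n>0,
\end{equation}
and $N(T)$ is asymptotically normal \cite{BCHL,Bar,BDHT}. Fixed-time results cannot settle our question, however precise they are. The number of Pareto records counted \emph{forwards} has the same law as $N(T)$ for every $T$, yet it never decreases, and its ratio to $\mu(T)$ tends to $1$ almost surely \cite{FN}. We will see that the ratio $N(T)/\mu(T)$ does not converge almost surely.

Other related studies concern different quantities. Katkov \cite{Kat} found the smallest and largest number of retained items over all presentation orders of a given list. The number of items erased in a typical step is known for $n=1$ \cite{NT}, and Fill \cite{Fill} studied the analogous quantity for multivariate records. Alon, Elboim and Sly \cite{AES} obtained Brownian limits for the trajectory of a one-dimensional variant in which at most one item is erased per step, so that large drops are impossible. The erasure rule itself also appears in algorithms for data streams \cite{LYWL}. To our knowledge, the almost sure extremes of the trajectory have not been determined in any dimension $n\ge2$. Here we determine them, to leading order, in all of these dimensions.

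\section*{The Model}

One item is acquired at each step $t=1,2,\dots$, starting from an empty memory. The valence vectors are independent and identically distributed, with $n$ independent continuous coordinates. An item is stored at time $T$ if no later item, up to time $T$, is larger in every coordinate.

Consider first $n=1$. Each new overall maximum erases everything, so $N(T)=1$ infinitely often. In the other direction, linking each item to the latest earlier item of larger valence (or to a common root) produces a random recursive tree in which $N(t)$ is the depth of item $t$. Hence $\max_{t\le T}N(t)$ is asymptotic in probability to $e\log T$ \cite{Dev,Pit}. The one-dimensional memory thus swings between total loss and $e$ times its mean.

From now on $n\ge2$. Only the order of the valences matters, so we take them to be exponential with mean one. We call $|x|=x_1+\dots+x_n$ the \emph{strength} of an item with valence $x$, and write $L=\log T$. Items near $x$ arrive with rate density $e^{-|x|}$, and each is erased at rate $e^{-|x|}$. Stored items therefore fill the simplex $\{x\ge0:|x|\le L\}$ with density about one, which explains \eqref{eq:mean}.

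The strongest item seen by time $T$ has strength about $L$. It clears the box $\prod_i[0,x_i]$, and the largest such box is the cube of side $L/n$, which takes up a fraction $n!/n^n$ of the simplex. After $T^{1-h}$ further steps the cube has been refilled up to strength $(1-h)L$, and the fraction still missing is
\begin{equation}\label{eq:F}
F(h)=n!\,\vol\{y\in[0,1/n]^n:|y|\le h\}=\sum_{j=0}^n(-1)^j\binom nj\Big(h-\frac jn\Big)_+^n .
\end{equation}
This function is continuous, strictly increasing on $[0,1]$, and equal to $n!/n^n$ for $h\ge1$. Further strong items may arrive before the recovery is complete and clear other parts of the simplex. Our first result shows that, to leading order, no such succession that actually occurs is worse than the single cube.

\begin{theorem}[Troughs]\label{thm:trough}
Let $n\ge2$. Almost surely,
\begin{equation}\label{eq:floor}
\liminf_{T\to\infty}\frac{N(T)}{\mu(T)}=1-\frac{n!}{n^n}.
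\end{equation}
Moreover, for every $0<h<1$, almost surely,
\begin{equation}\label{eq:occ}
\#\big\{t\le T:\ N(t)\le(1-F(h))\,\mu(t)\big\}=T^{1-h+o(1)} .
\end{equation}
\end{theorem}

Gains have a different origin, since $N$ rises by at most one per step. Items with strength between $u$ and $u+1$ are renewed on the time scale $e^u$, and they contribute a variance proportional to $u^{n-1}$. Two moments at distance $e^u$ roughly share the layers above $u$ and have independent layers below it. This resembles a branching random walk whose variance decreases with the generation. The maximum of such a walk is governed by the integral of the local standard deviation \cite{BK,FZ}, which relative to the total standard deviation is here $\int_0^1\sqrt{na^{n-1}}\,da=2\sqrt n/(n+1)$. Our second result confirms this prediction.

\begin{theorem}[Peaks]\label{thm:peak}
Let $n\ge2$. Almost surely,
\begin{equation}\label{eq:peak}
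\lim_{T\to\infty}\frac{\max_{t\le T}\big(N(t)-\mu(t)\big)}{\sqrt{2\,\Var N(T)\,\log T}}=\frac{2\sqrt n}{n+1}.
\end{equation}
\end{theorem}

The peaks are of order $L^{(n+1)/2}$, while the troughs are of order $L^n$. In particular $\limsup N(T)/\mu(T)=1$. Since $N$ rises in unit steps, the set of limit points of $N(T)/\mu(T)$ is almost surely the whole interval $[1-n!/n^n,1]$. The constants for small $n$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$n$ & 2 & 3 & 4 & 5\\ \hline
floor, $1-n!/n^n$ & 0.500 & 0.778 & 0.906 & 0.962\\
peak constant, $2\sqrt n/(n+1)$ & 0.943 & 0.866 & 0.800 & 0.745
\end{tabular}
\end{center}
Theorem \ref{thm:trough} is proved in Appendix \ref{ap:trough}, and Theorem \ref{thm:peak} in Appendices \ref{ap:upper} and \ref{ap:lower}.

\section*{Discussion}

Several valences were introduced in \cite{GKT} to obtain a realistic number of memories and to allow for different kinds of importance. Theorem \ref{thm:trough} shows that they also protect the individual history. With one valence the whole memory is lost again and again. With two, asymptotically at least half of the average content is always present, and with five the worst deficit is $3.84\%$. In no fixed dimension do losses of a positive fraction cease, although by \eqref{eq:occ} they occupy a vanishing share of the time.

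The two extremes are proved by different methods. For the troughs, the items that act together must share one budget of strength, and the Brunn--Minkowski inequality packs the regions they have cleared into a single cube. For the peaks, the analogy with a Gaussian branching walk cannot be used directly, because the troughs show that the lower tail is far from Gaussian. We prove a one-sided Gaussian bound instead, and reach the peaks by a sequence of stopping times, one for each time scale.

The results have the limitations of the model: the valences are independent, and their distribution does not change with time. They are also asymptotic in $\log T$. We prove no rate of convergence, and the constants should not be read as numerical predictions for a list of a few hundred words or even for a human lifetime. The next-order terms, and the effect of correlated valences on the floor, remain open.

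\section*{Methods}

\subsection*{Continuous time}

In the proofs, items arrive at the times of a unit-rate Poisson process. Let $\tN(t)$ be the number of items acquired in $(0,t]$ and stored at $t$. Its mean
\[
\tmu(t)=\int_{\R_+^n}\big(1-e^{-te^{-|x|}}\big)\,dx\sim\frac{\log^nt}{n!}
\]
is concave, so $\tmu'(t)\le\tmu(t)/t$.

It suffices to prove both theorems for $\tN$ and $\tmu$, with Lebesgue measure in \eqref{eq:occ}. Indeed, $N(T)=\tN(s_T)$, where the $T$th arrival time almost surely satisfies $|s_T-T|\le T^{2/3}$ for large $T$. The increments of $\mu$ are the values of the retention curve, which are $O(L^{n-1}/T)$ \cite{GKT,FN}. Since $\tmu$ is a Poisson average of $\mu$, we get $\tmu(s_T)-\mu(T)\to0$. Conditioning on the number of arrivals gives $\Var\tN(T)\sim\gamma_nL^n$ in the same way. Finally, the waiting times are independent of the valences. By the strong law, the time spent in an infinite set of steps determined by the valences is asymptotic to their number. As $F$ is continuous and strictly increasing, this transfers \eqref{eq:occ}.

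\subsection*{Sampling in time}

Suppose that a count changes only at the arrivals of a sub-stream of rate $\kappa$. After any stopping time, with probability at least $1/e$ it stays constant for a time $1/\kappa$. Hence the probability that it enters a given set during $[T,2T]$ is at most $e$ times the probability that it lies in that set at some multiple of $1/\kappa$ in $[T,2T+1/\kappa]$. We call this \emph{sampling at rate $\kappa$}. Almost sure statements are obtained from the Borel--Cantelli lemma along dyadic $T$, unless stated otherwise.

\subsection*{Notation and quoted results}

We write $\overline Y=Y-\E Y$, $\|Y\|_p$ for the $L^p$ norm, $\sd$ for standard deviation, and $\log_+=\max(\log,0)$. Constants $c,C>0$ may change from line to line. Besides \eqref{eq:var} and the inequalities of H\"older, Hoeffding and Doob, we use the following.
\begin{itemize}
\item The Mecke formula, and the identity $\log\E e^{\sum f}=\E\sum(e^f-1)$ for sums over a Poisson process \cite{LP}.
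\item The Brunn--Minkowski inequality: a Minkowski average of convex bodies of equal volume has at least that volume.
\item If centered variables $Y_z$, $z\in\Z^n$, have a finite range of dependence and their sum has variance one, its Kolmogorov distance from the standard normal law is at most $C\sum\E|Y_z|^3$, with $C$ depending on $n$ and the range \cite[Theorem 2.6]{CS}.
\item For centered Gaussian vectors, $\E(G_i-G_j)^2\ge\E(\Gamma_i-\Gamma_j)^2$ for all $i,j$ implies $\E\max G_i\ge\E\max\Gamma_i$ (Sudakov--Fernique). Also, $\max G_i$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(2\max\Var G_i))$. See \cite{BLM}.
\end{itemize}

\appendix

\section{Local Estimates}\label{ap:local}

Exponential coordinates and approximation by locally dependent sums are the standard tools for maxima at a fixed time \cite{Bar,BDHT}. We need versions that involve several times, and a one-sided exponential bound.

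Extend the stream to a Poisson process of items $(s,x)\in\R\times\R^n$ with intensity $e^{-|x|}\,ds\,dx$, where $|x|$ is still the sum of the coordinates. The added items cannot erase the original ones. The \emph{age} of $(s,x)$ at time $t\ge s$ is $t-s$. Adding $y$ to all valences and multiplying all ages by $e^{|y|}$ preserves both the law and the erasure rule.

Call $(s,x)$ \emph{$k$-stored} at time $t\ge s$ if there is no item in $(s,t]\times(x+(0,k]^n)$. Being stored is the case $k=\infty$. For $z\in\Z^n$ let $Q_z=z+[0,1)^n$, and let $\nu_z^k(t)$ count the $k$-stored items with valence in $Q_z$. It depends only on the items with valence in $z+[0,k+1)^n$. Put $\nu_z=\nu_z^\infty$ and $U_z=\nu_z^1$, so that $\nu_z\le\nu_z^k\le U_z$. At each time these fields are stationary in $z$.

The Mecke formula gives $\E\nu_z^k=(1-e^{-k})^{-n}$, so
\begin{equation}\label{eq:range}
\E\nu_z=1,\qquad \PP(\nu_z^k\ne\nu_z)\le Ce^{-k}.
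\end{equation}
It also gives
\begin{equation}\label{eq:old}
\E\,\#\{\text{stored items in $Q_z$ of age at least $a$}\}\le\exp(-ae^{-|z|-n}).
\end{equation}
An acquisition or erasure in $Q_z$ requires an arrival in $z+\R_+^n$, so
\begin{equation}\label{eq:young}
\PP(\text{$Q_z$ gains or loses an item in a given period of length $a$})\le ae^{-|z|}.
\end{equation}
Finally, $\E e^{cU_z}<\infty$. To see this, split $Q_z$ into $2^n$ cubes of side $1/2$. The $1$-stored items of such a cube are all younger than the youngest item of its translate by $(\frac12,\dots,\frac12)$, so their number is bounded by a geometric variable.

\subsection*{Layer sums}

Consider a sum $Y=\sum_{z\in\Z_+^n}Y_z$, where $Y_z$ is a function of the sets of items of $Q_z$ stored at two given times, and this function is bounded in absolute value by $m_z$ times the total size of the two sets. We call $Y$ a \emph{layer sum at level $\ell\ge1$}, with constant $C_0$, if
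\[
\theta_z:=m_z\,\PP(Y_z\ne0)^{1/8}\le C_0\exp\big(-\tfrac18\big||z|-\ell\big|\big)\quad\text{for all }z.
\]
In every application this condition follows directly from \eqref{eq:old} and \eqref{eq:young}. Put $b(\ell)^2=\ell^{n-1}/(n-1)!$. Then $\sum\theta_z^2$ and $\sum\theta_z^3$ are at most $Cb(\ell)^2$.

\begin{lemma}\label{lem:layer}
With constants depending only on $n$ and $C_0$, the following hold.

\textup{(a)} A layer sum at level $\ell$ has variance at most $Cb(\ell)^2$.

\textup{(b)} Take a fixed number of layer sums at level $\ell\to\infty$, centered and divided by $b(\ell)$. Along any subsequence on which their covariance matrix converges, they converge in law to the centered Gaussian vector with the limiting covariance.

\textup{(c)} For $y\ge0$, $\ \limsup_{\ell\to\infty}\sup_Y\big\|(|\overline Y|/b(\ell)-y)_+\big\|_{3/2}\le Ce^{-cy^2}$, the supremum being over layer sums at level $\ell$.
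\end{lemma}

\begin{proof}
Let $Y_z^k$ be the conditional expectation of $Y_z$ given the items with valence in $z+[0,k+1)^n$, and let $Y^k=\sum_zY_z^k$. Since $U_z$ has all moments, H\"older's inequality gives
\[
\|Y_z^k\|_3\le\|Y_z\|_3\le Cm_z\PP(Y_z\ne0)^{1/4}\le C\theta_z .
\]
Apply the function defining $Y_z$ to the $k$-stored sets. The result is determined by the conditioning items, and by \eqref{eq:range} it differs from $Y_z$ with probability at most $Ce^{-k}$. Conditional expectation is the best $L^2$ approximation, so $\|Y_z-Y_z^k\|_2\le Cm_ze^{-k/4}$. The geometric mean of the two bounds gives $\|Y_z-Y_z^k\|_2\le C\theta_ze^{-k/8}$.

The differences $Y_z^{k+1}-Y_z^k$ are centered, and each is independent of all but $(2k+3)^n$ of them. Summing over $z$ and then over $k\ge r$,
\begin{equation}\label{eq:approx}
\|Y-Y^r\|_2\le Cb(\ell)\sum_{k\ge r}(2k+3)^{n/2}e^{-k/8}.
\end{equation}
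Likewise $\Var Y^1\le Cb(\ell)^2$, which proves (a).

For fixed $r$, a linear combination of sums $\overline{Y^r}/b(\ell)$ has finite range, and the third absolute moments of its terms add up to $O(1/b(\ell))\to0$. By \cite{CS} it converges to a normal law, possibly degenerate, whenever its variance converges. Letting $r\to\infty$ in \eqref{eq:approx} proves (b). Part (c) follows from (b) along subsequences, since (a) makes the powers of order $3/2$ uniformly integrable.
\end{proof}

\subsection*{Covariances}

By \eqref{eq:range}, $\|\nu_z^k-\nu_z\|_2\le Ce^{-k/4}$. Also $\nu_z^k(t)$ and $\nu_{z'}^k(t')$ are independent when $\|z-z'\|_\infty>k$. Therefore $|\Cov(\nu_z(t),\nu_{z'}(t'))|\le Ce^{-\|z-z'\|_\infty/4}$ for all $t,t'$. Define
\[
\sigma^2=\sum_{z\in\Z^n}\Cov(\nu_0(0),\nu_z(0)).
\]
For finite $B\subset\Z^n$, put $\nu_B=\sum_{z\in B}\nu_z$, and let $\partial B$ be the set of points of $B$ with a neighbor outside $B$. Following a lattice path shows that at most $\|y\|_1\#\partial B$ points $z\in B$ have $z+y\notin B$. Consequently, for $B'$ disjoint from $B$ and all $t,t'$,
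\begin{equation}\label{eq:cov}
\Var\nu_B(t)=\sigma^2\#B+O(\#\partial B),\qquad\Cov(\nu_B(t),\nu_{B'}(t'))=O(\#\partial B).
\end{equation}
For $B=\{z\in\Z_+^n:|z|<L\}$ and $t\in[T,3T]$, the difference $\tN(t)-\nu_B(t)$ is a layer sum at level $L$. So $\Var\tN(T)=(\sigma^2/n!+o(1))L^n$, and $\sigma^2=n!\,\gamma_n>0$. Theorem \ref{thm:peak} is thus equivalent to
\begin{equation}\label{eq:goal}
\sup_{t\le T}\big(\tN(t)-\tmu(t)\big)\sim\Lambda L^{(n+1)/2},\qquad\Lambda=\sqrt2\,\sigma\int_0^1b(a)\,da=\frac2{n+1}\sqrt{\frac{2\sigma^2}{(n-1)!}} .
\end{equation}

\subsection*{The upper tail}

Given weights $\phi_z$, let $N_\phi(t)$ count the same items as $\tN(t)$, giving weight $\phi_z$ to those in $Q_z$. Put $\lambda=L^{-(n-1)/2}$, so that $\lambda\to0$ and $\lambda^2L^n=L$.

\begin{lemma}\label{lem:mgf}
Fix $C_1$. Uniformly over weights $0\le\phi_z\le C_1$ and $t\in[T,3T]$, we have $\Var N_\phi(t)\le CL^n$ and
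\[
\log\E\exp\big(\lambda\overline{N_\phi(t)}\big)\le\tfrac12\lambda^2\Var N_\phi(t)+o(L).
\]
\end{lemma}

\begin{proof}
Say that $Y$ has \emph{scale} $s$ if $\sd Y\le sL^{n/2}$ and $\log\E e^{\beta\lambda\overline Y}\le(\beta^2s^2/2+o(1))L$ for each fixed $\beta>0$. By the inequalities of Minkowski and H\"older, scales add when variables are added. The probability that $Q_z$ receives an item during $(0,t]$ is at most $\rho_z=\min(1,3Te^{-|z|})$, and $\sum_{z\in\Z_+^n}\rho_z^{1/4}\le CL^n$.

Write $N_\phi=N_\phi^r-R$, where $N^r_\phi$ counts $r$-stored items. Then $R=\sum_{k\ge r}\sum_zW_{z,k}$, where $W_{z,k}\ge0$ is the weighted number of items of $Q_z$, acquired in $(0,t]$, that are $k$-stored but not $(k+1)$-stored. We have
\[
\E W_{z,k}^2\le C\,\PP(W_{z,k}\ne0)^{1/2}\le C(e^{-k}\rho_z)^{1/4}.
\]
For fixed $k$, these variables are independent within each residue class of $z$ modulo $k+2$. Any $W\ge0$ satisfies $\E e^{-\theta\overline W}\le e^{\theta^2\E W^2/2}$ for all $\theta\ge0$. Combining the classes by H\"older's inequality and Fatou's lemma, we find that $-R$ has scale
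\[
\varepsilon_r=C\sum_{k\ge r}(k+2)^ne^{-k/8}.
\]

Next, tile $\Z^n$ by cubes of side $q+r$, each with a \emph{core} of side $q$ in its lowest corner. Write $N_\phi^r=G+G'$, where $G$ is the contribution of the cores. Different cores contribute independently. The contribution $W$ of one core is bounded by $C_1$ times a sum of $q^n$ variables $U_z$. So for small $\theta\ge0$, Taylor's formula and the Cauchy--Schwarz inequality give
\[
\log\E e^{\theta\overline W}\le\tfrac12\theta^2\Var W+C_q\theta^3\,\PP(W\ne0)^{1/2}.
\]
For $\theta=\beta\lambda$ the last terms add up to $O(\lambda^3L^n)=o(L)$. Hence $G$ has scale $L^{-n/2}\sd G$, which is bounded for fixed $q$.

The same argument applies to each of the $(r+1)^n$ residue classes of $G'$ modulo $r+1$. Each has variance at most $C\sum_{z\notin\text{cores}}\rho_z^{1/2}\le C(r/q)L^n$ for large $T$. So $G'$ has scale $\varepsilon'=C(r+1)^n\sqrt{r/q}$. Any fixed choice of $r,q$ now gives $\Var N_\phi\le CL^n$. Since $G=N_\phi+R-G'$, the variable $N_\phi$ has scale $L^{-n/2}\sd N_\phi+2\varepsilon_r+2\varepsilon'$. Let $q\to\infty$ and then $r\to\infty$.
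\end{proof}

\section{Derivation of the Troughs}\label{ap:trough}

Fix a small $\varepsilon>0$. In expressions $C\varepsilon$, the constant depends only on $n$.

\subsection*{One item reaches the bound}

Fix $0<h<1$. Let $\tau$ be the first time after $T$ at which an item arrives with all coordinates at least $(1-\varepsilon)L/n$. Such items have rate $T^{-1+\varepsilon}$, so $\PP(\tau>3T/2)=\exp(-T^\varepsilon/2)$. This item empties the cubes $Q_z$ with $z$ in
\[
B=\{z\in\Z_+^n:\ z_i+1\le(1-\varepsilon)L/n\text{ for all }i,\quad|z|\ge(1-h+\varepsilon)L\}.
\]
The substitution $y_i=1/n-z_i/L$ in \eqref{eq:F} shows that $\#B\ge(F(h)-C\varepsilon)L^n/n!$ for large $T$. By the strong Markov property and \eqref{eq:young}, these cubes stay empty until $\tau+T^{1-h}$, except with probability $L^nT^{-\varepsilon}$.

Let $\phi$ be the indicator of the complement of $B$. By \eqref{eq:range} and \eqref{eq:old}, $\E N_\phi(t)=\tmu(t)-(1-o(1))\#B$ on $[T,3T]$. By Lemma \ref{lem:mgf},
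\[
\PP\big(\overline{N_\phi(t)}>\varepsilon L^n\big)\le\exp\big(-\varepsilon L^{(n+1)/2}+CL\big),
\]
which is smaller than any power of $1/T$. Now sample at rate one. Almost surely, for all large dyadic $T$, the interval $[T,2T]$ contains an interval of length $T^{1-h}$ on which
\[
\tN(t)=N_\phi(t)\le(1-F(h)+C\varepsilon)\,\tmu(t).
\]
Letting $h\to1$ and $\varepsilon\to0$ proves ``$\le$'' in \eqref{eq:floor}. Taking $h$ slightly larger than the value in \eqref{eq:occ}, and then $\varepsilon$ small, proves ``$\ge$'' in \eqref{eq:occ}.

\subsection*{Only exceptional items matter}

Consider an item $(s,x)$ with $0<s\le t\le3T$ and $x\in\R_+^n$. Define its \emph{excess} at time $t$ as $\xi=|x|-\log_+(t-s)$. The strength has a Gamma distribution, so integration over ages gives, for $v\ge0$,
\begin{equation}\label{eq:excess}
\E\,\#\{\text{items with }\xi>v\}\le CL^n(1+v)^{n-1}e^{-v}.
\end{equation}
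Given $g$ and $\delta$, call the item \emph{exceptional} if $\xi>\delta L$, and define its \emph{shadow} as
\[
\{z\in\Z_+^n:\ z\le x,\ |x-z|\le\xi+g\}.
\]

\begin{lemma}\label{lem:shadow}
There are $g$, $\delta>0$ and $k_0$, depending on $\varepsilon$, such that for large $T$ and each $t\in[T,3T]$ the following holds with probability at least $1-T^{-3}$. There are fewer than $k_0$ exceptional items, and the union $\Sigma$ of their shadows satisfies
\[
\tN(t)\ge(1/n!-4\varepsilon)L^n-\#\Sigma .
\]
\end{lemma}

\begin{proof}
We choose $g$, then $r\ge2g+1$, then $\delta$, then $k_0$. Let $D=\{z\in\Z_+^n:|z|\le L-g\}$. For $z\in D$, count the $r$-stored items of $Q_z$ of age less than $e^{|z|+g}$, and let $V_z$ be the minimum of this number and $g$. These items were all acquired after time $0$. By scaling and monotone convergence, we can choose $g$ so that $\E V_z\ge1-\varepsilon$ for all $z$ and $r$.

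Suppose that one of the counted items is not stored. Then it was erased by a younger item $(s,x)$ with $x\ge z$, $|x|>|z|+r$ and $\log_+(t-s)\le|z|+g$. That item has $\xi>r-g$, and its shadow contains $z$. The shadow has at most $(\xi+g+1)^n\le(2\xi)^n$ points. Therefore
\begin{equation}\label{eq:split}
\tN(t)\ge\sum_{z\in D\setminus\Sigma}V_z-2^ngS,\qquad S=\sum_{\text{items with }r-g<\xi\le\delta L}\xi^n .
\end{equation}

Put $\theta=\frac12(\delta L)^{1-n}$. For $0\le\xi\le\delta L$ we have $e^{\theta\xi^n}-1\le\theta\xi^ne^{\xi/2}$. So \eqref{eq:excess} gives $\log\E e^{\theta S}\le\theta\eta_rL^n$, where $\eta_r$ does not depend on $\delta$ and tends to $0$ as $r\to\infty$. Put $\varepsilon'=\varepsilon/(2^ng)$ and choose $r$ with $\eta_r\le\varepsilon'/2$. Then
\[
\PP(S>\varepsilon'L^n)\le\exp\big(-\varepsilon'L/(4\delta^{n-1})\big).
\]
Since $n\ge2$, this is at most $T^{-4}$ for small enough $\delta$.

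The number of exceptional items is Poisson with mean at most $T^{-\delta+o(1)}$. It is therefore less than $k_0=\lceil5/\delta\rceil$, except with probability $T^{-4}$. The trace of a shadow on $D$ is specified by $n+1$ integers between $0$ and $L+1$. So $D\setminus\Sigma$ then belongs to a deterministic family of $L^{O(1)}$ sets. For each set $B$ of this family, Hoeffding's inequality in the residue classes modulo $r+1$ gives
\[
\PP\Big(\sum_{z\in B}V_z<(1-\varepsilon)\#B-\varepsilon L^n\Big)\le Ce^{-cL^n}.
\]
A union bound, together with \eqref{eq:split} and $\#D\sim L^n/n!$, completes the proof.
\end{proof}

\subsection*{Exceptional items share one budget}

The next estimate concerns all times at once.

\begin{lemma}\label{lem:budget}
For large $T$, the following event $\Omega_T$ has probability at least $1-T^{-\varepsilon/2}$. For every $t\le3T$, and any $k\le k_0$ items with positive excesses $\xi_1,\dots,\xi_k$ at time $t$, listed from oldest to youngest, the valence $x^k$ of the youngest satisfies
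\begin{equation}\label{eq:budget}
|x^k|+\xi_1+\dots+\xi_{k-1}\le(1+\varepsilon)L .
\end{equation}
\end{lemma}

\begin{proof}
Excesses decrease with time. So a violation persists when $\xi_1,\dots,\xi_{k-1}$ are replaced by their values $\xi_i'\ge\xi_i$ at the arrival of the youngest item, and the resulting condition does not involve $t$. Choose $\theta<1$ with $\theta(1+\varepsilon)>1+\varepsilon/2$. Sum $\exp(\theta(|x^k|+\sum_{i<k}\xi_i'))$ over all $k$-tuples acquired in $(0,3T]$ with every $\xi_i'>0$. By the Mecke formula and \eqref{eq:excess}, the expectation is at most
\[
3T\,(1-\theta)^{-n}\,(C_\theta L^n)^{k-1}.
\]
A violation makes the sum exceed $T^{\theta(1+\varepsilon)}$. Markov's inequality finishes the proof.
\end{proof}

\subsection*{Packing the shadows into a cube}

Assume that $\Omega_T$ and the conclusion of Lemma \ref{lem:shadow} hold. List the exceptional items from oldest to youngest, with valences $x^k$ and excesses $\xi_k$. Put $\Xi_k=\xi_1+\dots+\xi_k$, and let $\Xi(t)$ be the total. Define
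\[
\Delta(x,\xi)=\{y\in\R^n:\ 0\le y\le x,\ |y|\le\xi\}.
\]
The $k$th shadow consists of the lattice points of the convex set $x^k-\Delta(x^k,\xi_k+g)\subset[0,2L]^n$. Its size is thus at most $\vol\Delta(x^k,\xi_k)+O(L^{n-1})$.

Permuting the coordinates of $x^k$ does not change this volume. The Minkowski average of the $n!$ permuted bodies lies in
\[
\Delta_k=\{y\in[0,|x^k|/n]^n:\ |y|\le\xi_k\},
\]
so $\vol\Delta(x^k,\xi_k)\le\vol\Delta_k$ by the Brunn--Minkowski inequality. Now translate $\Delta_k$ by $\Xi_{k-1}/n$ in every coordinate. By \eqref{eq:budget}, the translate lies in the cube $[0,(1+\varepsilon)L/n]^n$. It also lies in the slab $\Xi_{k-1}\le|y|\le\Xi_k$, and these slabs have disjoint interiors. Hence
\[
\sum_k\vol\Delta_k\le\vol\{y\in[0,(1+\varepsilon)L/n]^n:|y|\le\Xi(t)\}\le\big(F(\Xi(t)/L)+C\varepsilon\big)\frac{L^n}{n!}.
\]
We conclude that for each $t\in[T,3T]$, on $\Omega_T$ and outside an event of probability $T^{-3}$,
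\begin{equation}\label{eq:lowerN}
\tN(t)\ge\big(1-F(\Xi(t)/L)-C\varepsilon\big)\frac{L^n}{n!}.
\end{equation}

Recall that $F\le n!/n^n$. Sampling at rate one shows that $\tN$ falls below $(1-n!/n^n-C\varepsilon)L^n/n!$ during $[T,2T]$ with probability at most $e\,(T^{-\varepsilon/2}+(T+2)T^{-3})$. This is summable over dyadic $T$, which proves ``$\ge$'' in \eqref{eq:floor}.

Finally, let $0<h'<h<1$, and take $\varepsilon$ so small that $F(h')+C\varepsilon<F(h)$. For $0<\theta<1$, \eqref{eq:excess} gives $\log\E e^{\theta\Xi(t)}\le T^{-(1-\theta)\delta+o(1)}\to0$. Hence $\PP(\Xi(t)\ge h'L)\le T^{-h'+o(1)}$. By \eqref{eq:lowerN} and Fubini's theorem, the measure of
\[
\{t\in[T,2T]:\tN(t)\le(1-F(h))\tmu(t)\},
\]
multiplied by the indicator of $\Omega_T$, has expectation at most $T^{1-h'+o(1)}$. Markov's inequality and the Borel--Cantelli lemma, with $h'\uparrow h$, prove ``$\le$'' in \eqref{eq:occ}. This completes the proof of Theorem \ref{thm:trough}.\qed

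\section{Upper Bound for the Peaks}\label{ap:upper}

We use the bound on partial sums that is standard for generalized random energy models \cite{BK}. Fix an integer $m$ and $\varepsilon>0$. For $1\le i\le m$, let band $i$ consist of the $z\in\Z_+^n$ with $(i-1)L/m\le|z|<iL/m$, with no upper limit when $i=m$. Let $X_i(t)$ be the centered contribution of band $i$ to $\tN(t)$, divided by $L^{(n+1)/2}$. Put
\[
v_0=0,\qquad v_i=\frac{\sigma^2}{n!}\cdot\frac{i^n-(i-1)^n}{m^n},\qquad P_k(t)=\sum_{i>k}\frac{X_i(t)}{\sqrt{v_i}}\quad(0\le k<m).
\]
By \eqref{eq:cov} and Lemma \ref{lem:layer}(a), $L\Var P_k(t)\to m-k$ uniformly for $t\in[T,3T]$. With $\theta=\sqrt{2/m}$, Lemma \ref{lem:mgf} gives $\E e^{\theta LP_k(t)}\le T^{1-k/m+o(1)}$. Hence
\begin{equation}\label{eq:partial}
\PP\big(P_k(t)\ge(m-k)\theta+\varepsilon\big)\le T^{-(1-k/m)-\theta\varepsilon+o(1)}.
\end{equation}

An item in a band above $k$ can be erased only by an item in a band above $k$. These items form a sub-stream of rate $\kappa=T^{-k/m+o(1)}$, and the counts in $P_k$ change only at its arrivals. During a time $1/\kappa$ their means change by at most $\tmu(T)/(\kappa T)=o(1)$. So we can sample at rate $\kappa$, which requires \eqref{eq:partial} at only $T^{1-k/m+o(1)}$ times. It follows that almost surely, for large dyadic $T$,
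\[
P_k(t)\le(m-k)\theta+2\varepsilon\quad\text{for all }t\in[T,2T]\text{ and all }k.
\]
The numbers $v_i$ increase, so summation by parts gives
\[
\frac{\tN(t)-\tmu(t)}{L^{(n+1)/2}}=\sum_{k=0}^{m-1}\big(\sqrt{v_{k+1}}-\sqrt{v_k}\big)P_k(t)\le\sqrt{\frac2m}\sum_{i=1}^m\sqrt{v_i}+2\varepsilon\sqrt{v_m}.
\]
As $m\to\infty$ the right side tends to $\Lambda$. This proves the upper bound in \eqref{eq:goal}.

\section{Lower Bound for the Peaks}\label{ap:lower}

We reach a peak in stages. In each stage we wait for a surplus among the recent items of a certain range of strengths. The later stages are so short that this surplus survives them.

For $s,h>0$, let $A(s,h)$ be the number of items acquired in $(0,s]$ that are stored at time $s+h$, minus its mean $\tmu(s+h)-\tmu(h)$. Only valences in $\R_+^n$ are counted.

\begin{lemma}\label{lem:stage}
For $0<\varepsilon<1$ there are an even integer $K=e^w$ and a number $u_0$ with the following property. Let $u\ge u_0$, $H=e^u$ and $y=\sqrt2\,\sigma w\,b(u)$. Then there is a stopping time $s$, with values in $\{iH:K/2\le i\le K\}$, such that
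\[
\E\Big(y-\inf_{H/2\le h\le2H}A(s,h)\Big)_+\le3\varepsilon y .
\]
\end{lemma}

\begin{proof}
Take $\beta=2^M$ and $K=\beta^M$ with $M$ large, so that $w=M^2\log2$ and $\log\beta=O(\sqrt w)$. All estimates below hold for $u$ large in terms of $w$, with constants independent of $w$. Write $b=b(u)$ and $t_i=iH$ for $K/2\le i\le K$. Let $Z_i$ be the centered contribution to $\tN(t_i)$ of the cubes with $|z|\ge u$, divided by $b$. It is known at time $t_i$.

\emph{Step 1: covariances.} For $0\le\alpha\le\alpha'\le w$, let $S_t(\alpha,\alpha')=\overline{\nu_B(t)}/b$, where
\[
B=\{z\in\Z_+^n:u+\alpha\le|z|<u+\alpha'\}.
\]
Here $\#B=(\alpha'-\alpha+O(1))b^2$ and $\#\partial B=O(b^2)$. By \eqref{eq:cov}, $\Var S_t(\alpha,\alpha')=\sigma^2(\alpha'-\alpha)+O(1)$. The variable $b\,(Z_i-S_{t_i}(0,w))$ is a centered layer sum at level $u+w$, so $\|Z_i-S_{t_i}(0,w)\|_2\le C$.

Take $i>j$, and put $t=t_i$, $t'=t_j$ and $v=\log(i-j)$, so that $t-t'=e^{u+v}$. The part of $S_t(0,v)$ due to items acquired after $t'$ is independent of $S_{t'}(0,w)$. The remaining part comes from a layer sum at level $u+v$, and has variance $O(1)$. This gives the first of the following bounds. The second is \eqref{eq:cov}, and the third is the Cauchy--Schwarz inequality.
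\begin{align*}
\Cov\big(S_t(0,v),S_{t'}(0,w)\big)&\le C\sqrt w,\\
\Cov\big(S_t(v,w),S_{t'}(0,v)\big)&\le C,\\
\Cov\big(S_t(v,w),S_{t'}(v,w)\big)&\le\sigma^2(w-v)+C .
\end{align*}
Adding them, we obtain
\begin{equation}\label{eq:incr}
\E(Z_i-Z_j)^2\ge2\sigma^2\log|i-j|-C\sqrt w,\qquad\E Z_i^2\le Cw .
\end{equation}

\emph{Step 2: a surplus occurs.} Each $bZ_i$ is itself a centered layer sum at level $u$, with a constant that depends on $w$. By Lemma \ref{lem:layer}(b), every subsequential limit $(G_i)$ of $(Z_i)$, as $u\to\infty$, is Gaussian and satisfies \eqref{eq:incr}.

Restrict to the indices $i=K/2+\sum_{m=0}^{M-1}d_m\beta^m$ with digits $0\le d_m<\beta/4$. Define the branching walk
\[
\Gamma_i=\sum_{m=0}^{M-1}\zeta(d_{M-1},\dots,d_m),
\]
where the $\zeta$'s are independent centered Gaussians of variance $\sigma^2\log\beta$. If $m$ is the highest position at which the digits of $i$ and $j$ differ, then $|i-j|\ge\beta^m/2$. Therefore
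\[
\E(\Gamma_i-\Gamma_j)^2=2\sigma^2(m+1)\log\beta\le\E(G_i-G_j)^2+C\sqrt w .
\]
Add to each $G_i$ an independent centered Gaussian of variance $C\sqrt w$. This raises the expected maximum by at most $O(w^{3/4})$, and makes the Sudakov--Fernique inequality applicable. Choosing the best digit at each position, from the top down, gives
\[
\E\max\Gamma_i\ge(1-o(1))\,M\sigma\sqrt{\log\beta}\,\sqrt{2\log(\beta/4)}=(1-o(1))\sqrt2\,\sigma w\qquad(M\to\infty).
\]
So the same lower bound holds for $\E\max G_i$. Since $\Var G_i\le Cw$, Gaussian concentration yields
\begin{equation}\label{eq:occurs}
\lim_{M\to\infty}\limsup_{u\to\infty}\PP\Big(\max_iZ_i\le(1-\varepsilon)\sqrt2\,\sigma w\Big)=0 .
\end{equation}

\emph{Step 3: the surplus persists.} For $H/2\le h\le2H$ put $Y_i(h)=A(t_i,h)/b-Z_i$. Before centering, a cube with $|z|<u$ contributes to it only through items of age at least $H/2$. A cube with $|z|\ge u$ contributes only through erasures during $(t_i,t_i+h]$. So $bY_i(h)$ is a centered layer sum at level $u$, with a constant independent of $w$.

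Let $D_i(h)$ be the centered sum of $He^{-|x|}$ over the items counted in $A(t_i,h)$, divided by $b$. Taking $m_z=e^{u-|z|}$ and using \eqref{eq:old}, we see that $bD_i(h)$ is also such a layer sum. A stored item with valence $x$ is erased at rate $e^{-|x|}$, so
\[
\mathcal M_i(h)=Y_i(h)+\frac1H\int_{H/2}^hD_i(h')\,dh'
\]
is a martingale in $h$. Put $J_i=H^{-1}\int_{H/2}^{2H}|D_i(h)|\,dh$. For fixed $a>0$, Lemma \ref{lem:layer}(c) and Minkowski's inequality give
\[
\|(J_i-2a)_+\|_{3/2}\le Ce^{-ca^2},\qquad\|(|\mathcal M_i(2H)|-3a)_+\|_{3/2}\le Ce^{-ca^2}.
\]
Apply Doob's inequality to the submartingale $(|\mathcal M_i(h)|-3a)_+$. Since $|Y_i|\le|\mathcal M_i|+J_i$, we get $\E(\sup_h|Y_i(h)|-5a)_+\le Ce^{-ca^2}$. With $a=\sqrt{w/c}$, summation over $i$ gives
\begin{equation}\label{eq:persist}
\E\max_i\sup_h|Y_i(h)|\le5a+CKe^{-ca^2}\le C\sqrt w .
\end{equation}

\emph{Step 4: stopping.} Let $I$ be the first $i$ with $Z_i>(1-\varepsilon)\sqrt2\,\sigma w$, or $K$ if there is none. Put $s=t_I$. By \eqref{eq:persist}, the expectation in the lemma is at most
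\[
\varepsilon y+y\,\PP(\text{there is no such }i)+b\,\E|Z_K|+Cb\sqrt w .
\]
By \eqref{eq:incr} and \eqref{eq:occurs}, this is at most $3\varepsilon y$ when $M$, and then $u$, is large.
\end{proof}

\subsection*{Chaining the stages}

Fix $0<\varepsilon<1/7$, and take $K=e^w$ and $u_0$ from Lemma \ref{lem:stage}. Fix an integer $j_0\ge u_0/w$, and let $J$ be large. Starting from $\tau_{J+1}=0$, run the stages $j=J,J-1,\dots,j_0$. In stage $j$, apply the lemma with $u=jw$ to the stream after $\tau_{j+1}$. By the strong Markov property this is a fresh Poisson stream. Denote the resulting quantities by $s_j$, $A_j$ and $y_j$, and put $\tau_j=\tau_{j+1}+s_j$. At the end, wait until $\tau=\tau_{j_0}+K^{j_0}$.

Since $K^{j+1}/2\le s_j\le K^{j+1}$, the remaining time $h_j=\tau-\tau_j$ lies in $[K^j/2,2K^j]$ for $j_0\le j\le J+1$. Also $s_j+h_j=h_{j+1}$, so the means subtracted in the $A_j$ telescope:
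\[
\tN(\tau)-\tmu(\tau)\ge\sum_{j=j_0}^JA_j(s_j,h_j)-\tmu(K^{j_0}).
\]
The time $h_j$ depends on the later stages, but the infimum in the lemma covers all its possible values. By Markov's inequality, with probability at least $1/2$ the sum on the right is at least $(1-6\varepsilon)\sum_jy_j$. Moreover
\[
\sum_{j=j_0}^Jy_j=\sqrt2\,\sigma\sum_{j=j_0}^Jw\,b(jw)\sim\Lambda(Jw)^{(n+1)/2}.
\]
So for large $J$, with probability at least $1/2$, there is a time $\tau\in[K^{J+1}/2,2K^{J+1}]$ with
\begin{equation}\label{eq:trial}
\tN(\tau)-\tmu(\tau)\ge(1-7\varepsilon)\Lambda(Jw)^{(n+1)/2}.
\end{equation}

To obtain an almost sure statement, repeat this trial on consecutive disjoint time intervals. Trial $l$ has $J=l^2$, starts at $a_l=\sum_{k<l}2K^{k^2+1}$, and uses only the items of its own interval. The trials are independent. Ignoring older items can only lower the count. The change in centering is negligible, because
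\[
\tmu(a_l+\tau)-\tmu(\tau)\le a_l\,\tmu(\tau)/\tau\to0
\]
uniformly for $\tau$ in the range of trial $l$. By the Borel--Cantelli lemma, almost surely, for every large $l$ some trial with index in $[l-\sqrt l,l]$ achieves \eqref{eq:trial}. Given $T$, take the largest $l$ with $a_{l+1}\le T$. All trials in this range of indices end by time $T$ and have $Jw\sim L$. Hence, almost surely,
\[
\liminf_{T\to\infty}L^{-(n+1)/2}\sup_{t\le T}\big(\tN(t)-\tmu(t)\big)\ge(1-7\varepsilon)\Lambda .
\]
Letting $\varepsilon\to0$ and using Appendix \ref{ap:upper} proves \eqref{eq:goal}, and with it Theorem \ref{thm:peak}.\qed

\end{document}
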